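# THE COST OF RARE-EVENT SIMULATION WITHOUT STRUCTURAL INFORMATION: GAUSSIAN INPUTS AND UNIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient rare-event simulation usually relies on knowing where the rare-event set lies. We determine, up to polynomial factors, the cost of doing without this knowledge in a high-dimensional Gaussian setting. The input is standard Gaussian in $\mathbb R^m$, and a black box reports only whether a point belongs to the set. The set is an unknown union of at most $k$ convex failure modes, each hit with probability at least $\alpha$ when the input variance is multiplied by $n$. Only $k$, $n$ and $\alpha$ are given. Let $\beta$ and $z$ be the upper normal quantiles of the target probability $p\le\alpha$ and of $\alpha$, and put $W=\exp\{\beta(z-\beta/\sqrt n)/4\}$. We construct an unbiased two-stage estimator that attains relative error $\varepsilon$ with $O(k^2n^4\alpha^{-4}\varepsilon^{-2}W)$ expected evaluations, in every dimension. Conversely, if $k\ge2$, $m\ge1+8n\log^2(n/\alpha)$ and $W\ge30/\alpha$, every procedure that is reliable on this class needs $W/6$ expected evaluations on a half-space of probability $p$. In the small-noise regime with fixed $k\ge 2$ and $\alpha$, asymptotic efficiency is therefore attainable uniformly in the dimension, while a cost polynomial in $\log(1/p)$ is not. The factor $W$ disappears if the black box also reports which modes have failed.

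## 1 INTRODUCTION

Estimating a small probability $p$ by crude Monte Carlo takes on the order of $1/p$ samples. Importance sampling (IS) can often reduce this to a polynomial in $\log(1/p)$, provided the sampler accounts for all the important ways in which the event can occur. For Gaussian inputs these are encoded by the dominating points of the rare-event set (Sadowsky and Bucklew 1990). A sampler that overlooks one of them can have an enormous variance, and can return a stable-looking answer that is far too small (Glasserman and Wang 1997; Arief et al. 2021).

Huang, Lam, and Zhao (2018) asked what can be done when the system is a black box. They explore the space uniformly and then shift the sampling mean to the observed failure nearest the origin. Their efficiency analysis treats one convex set in the plane, in terms of the probability $\alpha$ that an exploration sample hits it. For non-convex sets they propose a heuristic.

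Later guarantees use more information or aim at a weaker target. Arief et al. (2021) estimate upper and lower bounds on $p$ for monotone sets. Bai et al. (2020) compute dominating points from an explicit description of the system. Deo and Murthy (2021) obtain asymptotic efficiency in fixed dimension for asymptotically homogeneous losses. In high dimension, Wang, Katsevich, and Tong (2026) assume a single known dominating point with known boundary curvature, and Lee, Santana-Gijzen, and Weare (2026) assume a known low-dimensional collective variable.

In this paper we return to the question of Huang, Lam, and Zhao, with several failure modes and in arbitrary dimension. We explore with the wide Gaussian $N(0,nI)$ in place of a uniform design. The rare-event set is a union of at most $k$ closed convex sets, each hit by an exploration sample with probability at least $\alpha$. The sets may overlap, and need not be smooth, bounded or monotone. Some hitting assumption is needed, since a slab of probability $p$ can occupy any of about $1/p$ disjoint positions. Ours fits the usual small-noise problem $P(X/\sqrt n\in A)$, where it says that each convex piece of $A$ has standard Gaussian measure at least $\alpha$.

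Write $\bar\Phi$ for the normal tail, and let $\bar\Phi(\beta)=p\le\alpha=\bar\Phi(z)$. We show that the cost of this problem is governed by

$$W(p)=\exp\Big\{\frac{\beta}{4}\Big(z-\frac{\beta}{\sqrt n}\Big)\Big\}\le\exp\Big\{\frac12\sqrt{\log(1/\alpha)\log(1/p)}\Big\}.\tag{1}$$

An unbiased estimator reaches any fixed relative error with $W(p)$ evaluations, times a polynomial in $k$, $n$ and $1/\alpha$, whatever the dimension (Theorem 2). With two modes, in dimension of order $n\log^2(n/\alpha)$ or more, no reliable procedure can use fewer than $W(p)/6$ evaluations once $W(p)\ge30/\alpha$ (Theorem 3). Thus the exponent in (1), including the constant $1/4$, is exact in such dimensions whenever it is large compared with $\log(kn/\alpha)$. If the black box names the failed modes, the cost is polynomial (Theorem 4). In this sense $W$ is the price of the missing structural information.

The reason is as follows. As the variance is lowered from $n$ to $1$, a mode that matters at both ends can be outweighed by another mode in between. Two cases of the Ehrhard–Borell inequality limit this effect to roughly the factor $W$. A circular cone placed behind a half-space attains the limit, and it hides from all procedures at once.

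Our estimator is built from known ideas. Variance inflation is used in structural reliability (Bucher 2009; Cheng et al. 2022). Our chain is a form of simulated tempering (Marinari and Parisi 1992), run in regenerative tours (Geyer and Thompson 1995; Biron-Lattes et al. 2023). The danger of modes that become light at intermediate temperatures was identified by Woodard, Schmidler, and Huber (2009), and Ge, Lee, and Risteski (2018) hide a mode to prove a sampling lower bound. Also close to our study are volume algorithms, which handle one convex body at a cost polynomial in the dimension (Cousins and Vempala 2018), and handle unions given separate access to each piece (Karp and Luby 1983; Bringmann and Friedrich 2010; Banerjee et al. 2026). To our knowledge, both the dimension-free guarantee for an unlabelled union and the matching lower bound are new.

Section 2 collects the inequalities we use. Section 3 gives the procedure, its analysis and the lower bound. Section 4 treats two extensions.

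## 2 BASIC BACKGROUND

Let $X\sim N(0,I)$ in $\mathbb R^m$ have law $\gamma$, and let $p=\gamma(\mathcal R)$. Cost is the number of evaluations of $I(x\in\mathcal R)$, at points that may be chosen adaptively. An unbiased estimator $\hat p$ with expected cost $T$ is *asymptotically efficient* if $T\,E[\hat p^2]/p^2=p^{-o(1)}$ as $p\to0$. A stronger demand is that a fixed relative accuracy cost only a polynomial in $\log(1/p)$. Arief et al. (2021) call this an efficiency certificate. All constants in $O(\cdot)$ are absolute unless parameters have been declared fixed.

We use four groups of known facts. Here $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the one-dimensional standard normal law.

**(F1)** For Borel sets $A,B$ of positive measure, and $a,b\ge0$ with $a+b\ge1$ and $|a-b|\le1$,
$$\Phi^{-1}(\gamma(aA+bB))\ge a\,\Phi^{-1}(\gamma(A))+b\,\Phi^{-1}(\gamma(B)).$$
This is the Ehrhard–Borell inequality (Ehrhard 1983; Borell 2007; van Handel 2018, Section 3.2).

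**(F2)** Marginals of log-concave functions are log-concave (Prékopa 1973). If a probability density is proportional to the $N(a,s^2I)$ density times a log-concave function, then under it $\operatorname{Var}(F)\le s^2E\|\nabla F\|^2$ for smooth Lipschitz $F$ (Brascamp and Lieb 1976).

**(F3)** For $x\ge0$, $\bar\Phi(x)\le e^{-x^2/2}$. The hazard rate $\psi=\phi/\bar\Phi$ satisfies $\psi(x)\ge x$ and $0<\psi'<1$ (Sampford 1953). Integrating $\psi(a+t)\le a+\psi(t)$ gives, for $a\ge0$ and $x\le y$,
$$\frac{\bar\Phi(a+x)}{\bar\Phi(a+y)}\le e^{a(y-x)}\,\frac{\bar\Phi(x)}{\bar\Phi(y)}.\tag{2}$$

**(F4)** Let $t\ge0$. If $Y\sim N(0,I)$ in $\mathbb R^d$, then $P(\|Y\|>\sqrt d+t)\le e^{-t^2/2}$ by Gaussian concentration. If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $u$ is a unit vector, then $P(\langle v,u\rangle\ge t/\sqrt d)\le e^{-t^2/2}$ (Tkocz 2012).

## 3 SAMPLING FOR UNKNOWN UNIONS OF CONVEX SETS

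Fix an integer $n\ge2$ and $\alpha\in(0,1/2)$. An *exploration sample* is a vector $\xi\sim N(0,nI)$. A set $C$ is *visible* if it is closed and convex and $P(\xi\in C)\ge\alpha$. Let $\mathcal C_k$ be the class of nonempty unions of at most $k$ visible sets, which we call modes. We know that $\mathcal R\in\mathcal C_k$, and nothing else about $\mathcal R$. Define $W(p)$ by the equality in (1) for $p\le\alpha$, and set $W(p)=1$ for $p>\alpha$.

Let $\gamma_j=N(0,(n/j)I)$ be the law of the average of $j$ independent exploration samples. Then $\gamma_1$ is the exploration law and $\gamma_n=\gamma$. By convexity, a visible set satisfies
$$\gamma_{j+1}(C)\ge\alpha\gamma_j(C),\qquad\text{and hence}\qquad\gamma_j(C)\ge\alpha^j.\tag{3}$$

We move between these laws with a Markov chain. Fix a height $1\le l\le n$ and weights $1=c_0\le c_1\le\dots\le c_l$. Put $c_{l+1}=0$ and $w_j=c_{j-1}+c_j$. The states are a root $o$ and the pairs $(j,x)$ with $1\le j\le l+1$ and $x\in\mathcal R$. Level $j$ carries the law $\nu_j=\gamma_{\min(j,l)}$, so level $l+1$ is a second copy of level $l$.

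Let $\lambda_j=1/(j+1)$ for $j<l$, and $\lambda_l=2/(l+1)$. Each of the following proposals, for $1\le j\le l$, uses a fresh exploration sample $\xi$.

- The *forward* proposal from $(j,x)$ is $(j+1,\,(1-\lambda_j)x+\lambda_j\xi)$.
- The *backward* proposal from $(j+1,y)$ is $(j,\,y+\xi/\sqrt{j(j+1)})$ if $j<l$, and $(l,\,(1-\lambda_l)y+\lambda_l\xi)$ if $j=l$.

From $o$ the chain proposes $(1,\xi)$. From $(j,x)$ it proposes forward with probability $c_j/w_j$, and backward otherwise. A backward move from level 1 goes to $o$. Every other proposal is accepted if its point lies in $\mathcal R$. After a rejection the chain stays where it is.

A *tour* is a run $Y_0=o,Y_1,\dots$ up to the first time $\tau\ge1$ with $Y_\tau=o$. It uses at most $\tau$ evaluations. For $A\subset\mathcal R$ let
$$Z_A=\frac1{w_l}\,\#\{s<\tau:\ Y_s\in\{l\}\times A\}.$$

Our procedure uses $l=n$, with weights determined by a guess $q\in(0,\alpha]$ of $p$:
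$$c_j=\frac1{L_j(q)},\qquad L_j(q)=\bar\Phi\big((1-u_j)z+u_j\bar\Phi^{-1}(q)\big),\qquad u_j=\frac{\sqrt j-1}{\sqrt n-1},\qquad 1\le j\le n.\tag{4}$$
These weights increase from $c_1=1/\alpha$ to $c_n=1/q$. The first stage of the procedure learns $q$.

---

**Algorithm 1:** Two-stage estimation for an unknown union of visible sets.

**Input:** $k$, $n$, $\alpha$, and an accuracy $\varepsilon\in(0,1)$. Set $V=18k(n+1)^2/\alpha^2$ and $K=\lceil n\log_2(1/\alpha)\rceil$.

**Stage 1:** For $r=0,1,\dots$, run $N_1=\lceil16V\rceil$ independent tours with the guess $q_r=\alpha2^{-r}$. Stop at the first $r$ for which the average of $Z_{\mathcal R}$ is at least $q_r$, and set $\hat q=q_r$.

**Stage 2:** Run $N_2=\lceil(K+1)V/\varepsilon^2\rceil$ new independent tours with the guess $\hat q$.

**Output:** The average $\hat p$ of $Z_{\mathcal R}$ over the Stage 2 tours.

---

### 3.1 Error When Using a Single Tour

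We start with an inequality for one move. Its proof is a variant of arguments used for proximal samplers (Chen et al. 2022).

**Lemma 1** (One move inside a convex set) Let $X_1,X_2$ be jointly Gaussian, each $N(0,I)$, with cross-covariance $\rho I$ and $0\le\rho<1$. Condition on $X_1\in A$ and $X_2\in B$, where $A,B$ are convex sets of positive measure. Under the conditioned law, all bounded measurable $f,g$ satisfy
$$\operatorname{Var}f(X_1)\le\frac{E[(f(X_1)-g(X_2))^2]}{1-\rho^2}.$$

*Proof.* Given $X_2=y$, the law of $X_1$ is $N(\rho y,(1-\rho^2)I)$ conditioned on $A$. This defines $F(y)=E[f(X_1)\mid y]$ for all $y\in\mathbb R^m$, and differentiation gives
$$\nabla F(y)=\frac{\rho}{1-\rho^2}\operatorname{Cov}(f(X_1),X_1\mid y).$$
By (F2), $\operatorname{Var}(\langle u,X_1\rangle\mid y)\le1-\rho^2$ for each unit vector $u$. Cauchy–Schwarz then yields
$$\|\nabla F(y)\|^2\le\frac{\rho^2}{1-\rho^2}\operatorname{Var}(f(X_1)\mid y).$$
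The density of $X_2$ is the standard Gaussian density times a log-concave function, by (F2). Hence $\operatorname{Var}F(X_2)\le E\|\nabla F(X_2)\|^2$, and
$$\operatorname{Var}f(X_1)=\operatorname{Var}F(X_2)+E\operatorname{Var}(f(X_1)\mid X_2)\le\frac{E\operatorname{Var}(f(X_1)\mid X_2)}{1-\rho^2}.$$
The last numerator is at most $E[(f(X_1)-g(X_2))^2]$. $\square$

**Theorem 1** (Moments of a tour) Let $\mathcal R$ be any Borel set of positive measure, and let $A\subset\mathcal R$ be Borel. Then
$$E[Z_A]=\gamma_l(A),\qquad E[\tau]\le1+3\sum_{j=1}^lc_j\gamma_j(\mathcal R).\tag{5}$$
If $A$ is covered by visible sets $C_1,\dots,C_k\subset\mathcal R$, then
$$E[Z_A^2]\le\frac{18(l+1)^2}{\alpha^2}\,\gamma_l(A)\sum_{i=1}^k\frac{\gamma_l(C_i)}{\omega(C_i)},\tag{6}$$
where $\omega(C)=\min\{1,c_1\gamma_1(C),\dots,c_l\gamma_l(C)\}$.

*Proof.* **Step 1: reversibility.** For $1\le j\le l$, let $J_j$ be the joint law of $x\sim\nu_j$ and its forward proposal $y$. A Gaussian computation shows that $y\sim\nu_{j+1}$, and that the backward proposal is the conditional law of $x$ given $y$. The correlation $\rho_j$ satisfies $1-\rho_j^2=1/(j+1)$ for $j<l$, and $1-\rho_l^2=4l/(l+1)^2$. In all cases $1-\rho_j^2\ge1/(l+1)$.

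Let $\mu$ be the finite measure that has mass 1 at $o$ and equals $w_j\nu_j$, restricted to $\mathcal R$, on level $j$. Under $\mu$, the flow between levels $j$ and $j+1$ in either direction is $c_jJ_j$ restricted to $\mathcal R\times\mathcal R$. The flow between $o$ and level 1 in either direction is $\gamma_1$ restricted to $\mathcal R$. So the chain is reversible for $\mu$.

Let $Q$ be the transition operator killed at $o$. For bounded $f$ with $f(o)=0$, write $f_j=f(j,\cdot)$. Reversibility gives
$$\mathcal E(f):=\langle f,f-Qf\rangle_\mu=\int_{\mathcal R}f_1^2\,d\gamma_1+\sum_{j=1}^lc_j\int_{\mathcal R\times\mathcal R}(f_j(x)-f_{j+1}(y))^2\,dJ_j.\tag{7}$$

**Step 2: first moments.** Let $f$ be the probability of never visiting $o$. Then $f=Qf$, so $\mathcal E(f)=0$. Each $J_j$ has a positive density, so (7) forces $f_1,f_2,\dots$ in turn to vanish almost everywhere on $\mathcal R$. Thus $o$ is reached almost surely from $\mu$-almost every state.

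For $h\ge0$ with $h(o)=0$ and $s\ge1$, reversing the path gives
$$E[h(Y_s);\tau>s]=\int h(y)\,P_y(\text{the first visit to }o\text{ is at time }s)\,\mu(dy).$$
Summing over $s$,
$$E\sum_{s<\tau}h(Y_s)=\int h\,d\mu.\tag{8}$$
This proves $E[Z_A]=\gamma_l(A)$ and $E[\tau]=1+\sum_{j=1}^{l+1}w_j\nu_j(\mathcal R)$. Since $w_j\le2c_j$ for $j\le l$ and $w_{l+1}=c_l$, we obtain (5).

**Step 3: an inequality within one mode.** Let $C\subset\mathcal R$ be visible, write $\omega=\omega(C)$, and let $f$ be bounded with $f(o)=0$. We claim that
$$\int_Cf_l^2\,d\gamma_l\le\frac{9(l+1)^2}{\alpha^2}\,\frac{\gamma_l(C)}{\omega}\,\mathcal E(f).\tag{9}$$

For $j\ge1$, let $J_j^C$ be the restriction of $J_j$ to $C\times C$. Let $J_0^C$ be the product of the point mass at $o$ and the restriction of $\gamma_1$ to $C$, and put $f_0=0$. Denote the total mass of $J_j^C$ by $M_j$, and set
$$D_j=\int(f_j(x)-f_{j+1}(y))^2\,dJ_j^C,\qquad a_j=\frac1{M_j}\int f_j(x)\,dJ_j^C.$$
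Then $a_0=0$, and $\sum_{j=0}^lc_jD_j\le\mathcal E(f)$ by (7).

If $x\in C$ and $\xi\in C$, the forward proposal lies in $C$ by convexity. So for $j\ge1$ the first marginal of $J_j^C$ dominates $\alpha\gamma_j$ on $C$. Together with $M_0\ge\alpha$, this gives $c_jM_j\ge\alpha\omega$ for $0\le j\le l$. Combined with Lemma 1, applied after rescaling $x$ and $y$, it also gives
$$\int_C(f_j-a_j)^2\,d\gamma_j\le\frac1\alpha\int(f_j(x)-a_j)^2\,dJ_j^C\le\frac{l+1}{\alpha}D_j,\qquad1\le j\le l.\tag{10}$$

For $0\le j<l$, the second marginal of $J_j^C$ is dominated by $\gamma_{j+1}$ on $C$. By Jensen's inequality, the triangle inequality and (10),
$$\sqrt{M_j}\,|a_j-a_{j+1}|\le\|f_j(x)-a_{j+1}\|_{L^2(J_j^C)}\le\sqrt{D_j}+\sqrt{(l+1)D_{j+1}/\alpha}.$$
We now use $M_j\ge\alpha\omega/c_j$ and $c_j\le c_{j+1}$, sum over $j$, and apply Cauchy–Schwarz:
$$|a_l|\le\frac{1+\sqrt{(l+1)/\alpha}}{\sqrt{\alpha\omega}}\sqrt{l\,\mathcal E(f)}\le\frac{2(l+1)}{\alpha}\sqrt{\frac{\mathcal E(f)}{\omega}}.$$
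Finally, $D_l\le\mathcal E(f)/c_l\le\gamma_l(C)\mathcal E(f)/\omega$. Writing $f_l=a_l+(f_l-a_l)$ and using (10) with $j=l$ proves (9).

**Step 4: the second moment.** Let $h$ equal $1/w_l$ on $\{l\}\times A$ and zero elsewhere. Let $2\Gamma$ denote the right side of (6). By Cauchy–Schwarz and (9), every bounded $f$ with $f(o)=0$ satisfies
$$\langle h,f\rangle_\mu^2=\Big(\int_Af_l\,d\gamma_l\Big)^2\le\gamma_l(A)\sum_i\int_{C_i}f_l^2\,d\gamma_l\le\Gamma\,\mathcal E(f).$$
Take $f=\sum_{s\ge0}r^sQ^sh$ with $0<r<1$. Then $h=f-rQf$, so
$$\langle h,f\rangle_\mu=(1-r)\langle f,f\rangle_\mu+r\mathcal E(f)\ge r\mathcal E(f).$$
The last two displays imply $\langle h,f\rangle_\mu\le\Gamma/r$. Letting $r\uparrow1$ gives $\langle h,\sum_sQ^sh\rangle_\mu\le\Gamma$. By the Markov property and (8),
$$E[Z_A^2]\le2E\sum_{s<\tau}h(Y_s)\sum_{s\le t<\tau}h(Y_t)=2\Big\langle h,\sum_{s\ge0}Q^sh\Big\rangle_\mu\le2\Gamma.\qquad\square$$

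Step 3 discards every move that leaves $C$. Overlaps between modes therefore do no harm to the bound, and the chain never needs to know which mode it is in. A heavy competing mode enters only through the tour length in (5).

### 3.2 Efficiency of the Two-stage Procedure

It remains to compare the masses of the modes at intermediate levels. Write $\bar p=\min(p,\alpha)$.

**Lemma 2** (Masses at intermediate levels) For $1\le j\le n$:

(a) $L_j(\tilde q)\ge L_j(q)\min(1,\tilde q/q)$ for all $q,\tilde q\in(0,\alpha]$.

(b) $\gamma_j(C)\ge L_j(\min(\gamma(C),\alpha))$ for every visible $C$.

(c) $\gamma_j(\mathcal R)\le k\alpha^{-1}W(p)L_j(\bar p)$ for every $\mathcal R\in\mathcal C_k$.

*Proof.* Put $t_j=\sqrt{j/n}$ and $u=u_j$. Then $\gamma_j(C)=\gamma(t_jC)$ and $t_j=(1-u)t_1+u$.

(a) Clearly $L_j(q)$ is nondecreasing in $q$. With $b=\bar\Phi^{-1}(q)\ge z$,
$$\frac{d}{db}\log\frac{L_j(q)}{q}=\psi(b)-u\,\psi((1-u)z+ub)\ge0.$$
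So $L_j(q)/q$ is nonincreasing in $q$. These two monotonicity properties give (a).

(b) By convexity, $t_jC=(1-u)(t_1C)+uC$. Apply (F1) and use $\gamma(t_1C)\ge\alpha$.

(c) If $p>\alpha$, the right side equals $k$. Suppose $p\le\alpha$, and let $C$ be a mode. Apply (F1) with $A=B=t_jC$ and $a=b=1/(2t_j)$. Since $aA+bB=C$ and $\gamma(C)\le p$,
$$\gamma_j(C)\le\bar\Phi(t_j\beta).$$
Taking $j=1$ shows that $\beta/\sqrt n\le z$. Hence (2) applies, and gives
$$\frac{\bar\Phi(t_j\beta)}{L_j(p)}=\frac{\bar\Phi(u\beta+(1-u)\beta/\sqrt n)}{\bar\Phi(u\beta+(1-u)z)}\le\frac{e^{u(1-u)\beta(z-\beta/\sqrt n)}}{\bar\Phi((1-u)z)}\le\frac{W(p)}{\alpha}.$$
Summing over the modes proves (c). $\square$

**Theorem 2** (Efficiency in every dimension) For every $m$ and every $\mathcal R\in\mathcal C_k$, Algorithm 1 satisfies
$$E[\hat p]=p,\qquad\operatorname{Var}(\hat p)\le\varepsilon^2p^2.$$
Its expected number of evaluations is
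$$O\big(k^2n^4\alpha^{-3}\log(1/\alpha)\,\varepsilon^{-2}\,W(p)\big).$$

*Proof.* Consider a tour with guess $q$. By Lemma 2(a) and (b), each mode has $\omega(C)\ge\min(1,\gamma(C)/q)$. By Lemma 2(a) and (c), $c_j\gamma_j(\mathcal R)\le k\alpha^{-1}W(p)\max(1,\bar p/q)$. Put $T_0=4nk\alpha^{-1}W(p)$. Since $W(p)\ge1$, Theorem 1 gives
$$E[Z_{\mathcal R}]=p,\qquad E[Z_{\mathcal R}^2]\le Vp\max(p,q),\qquad E[\tau]\le T_0\max(1,\bar p/q).\tag{11}$$

Let $r^*$ be the first $r$ with $q_r\le\bar p/2$. By (3), $\bar p\ge\alpha^n\ge2^{-K}$, so $1\le r^*\le K$. In a round $r\ge r^*$, Chebyshev's inequality and (11) bound the probability of not stopping by $4V/N_1\le1/4$. So round $r^*+i$ is reached with probability at most $4^{-i}$. In particular Stage 1 ends almost surely, and $\hat p$ is unbiased.

By Markov's inequality, $P(\hat q=q_r)\le p/q_r$. At most $K$ of the guesses exceed $p$, so $E[\max(p,\hat q)]\le(K+1)p$. Since $E[\hat p\mid\hat q]=p$,
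$$\operatorname{Var}(\hat p)\le\frac{Vp\,E[\max(p,\hat q)]}{N_2}\le\varepsilon^2p^2.$$

The factor $\max(1,\bar p/q_r)$ is at most 2 for $r<r^*$, and at most $2^{i+2}$ for $r=r^*+i$. As $\sum_{i\ge0}4^{-i}2^{i+2}=8$, the expected cost is at most $T_0\{(2K+8)N_1+10N_2\}$. This has the stated order. $\square$

By (1), for fixed $\varepsilon$ the estimator is asymptotically efficient whenever $\log(kn/\alpha)=o(\log(1/p))$, however fast the dimension grows. Besides the evaluation, each step needs one Gaussian vector and $O(m)$ arithmetic operations.

### 3.3 Comparison with All Other Procedures

We first look at two direct uses of the exploration law, on the half-space $\{x_1\ge\beta\}$. Used as an IS distribution, it gives a relative second moment of at least $(n^2/(2n-1))^{(m-1)/2}$. A mean shift to an exploration sample $\hat a$ gives at least $\exp(\hat a_2^2+\dots+\hat a_m^2)$, and a sample has this exponent below $m/2$ only with exponentially small probability. Both approaches are exponential in $m$.

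We now show that no method avoids the factor $W$. Call a procedure *reliable* on $\mathcal C_k$ if, for every $\mathcal R\in\mathcal C_k$, its output lies in $[\gamma(\mathcal R)/2,\,2\gamma(\mathcal R)]$ with probability at least $3/4$. It may be randomized, adaptive and biased, and may use unlimited computation.

**Theorem 3** (Lower bound) Suppose that $m\ge1+8n\log^2(n/\alpha)$ and $W(p)\ge30/\alpha$. The half-space $\mathcal H=\{x:x_1\ge\beta\}$ is visible and has probability $p$. Every procedure that is reliable on $\mathcal C_2$ makes at least $W(p)/6$ evaluations in expectation on $\mathcal H$.

*Proof.* Put $d=m-1$, $\zeta=z-\beta/\sqrt n$ and $\kappa=\beta\zeta=4\log W(p)$. As $W(p)>60$, we have $\kappa\ge16$. So $\zeta>0$ and $\mathcal H$ is visible. Also $\beta z\ge\kappa\ge4\log(1/\alpha)\ge2z^2$. Hence $\beta\ge2z\ge2\zeta$ and $\beta^2\ge2\kappa\ge32$. We can therefore define $\theta\in(0,\pi/2)$ by
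$$\cos\theta=1-\frac{\kappa+4}{\beta^2},\qquad\text{so that}\qquad\beta\cos\theta=\beta-\zeta-\frac4\beta,\quad\sin^2\theta\le\frac{2(\kappa+4)}{\beta^2}.$$
Write $x=(x_1,y)$ with $y\in\mathbb R^d$. For a unit vector $v\in\mathbb R^d$, define
$$\Delta_v(y)=\langle v,y\rangle\sin\theta-\frac{\zeta\|y\|}{\sqrt d},\qquad C_v=\{x:(x_1-\beta)\cos\theta+\Delta_v(y)\ge0\}.$$
The set $C_v$ is a closed convex cone with apex $(\beta,0)$. For $X=(X_1,Y)$, let $U=X_1\cos\theta+\langle v,Y\rangle\sin\theta$, which is standard normal, and let $S=\|Y\|/\sqrt d$.

**Step 1: the cone is visible.** We have $\sqrt nX\in C_v$ exactly when $U\ge\beta\cos\theta/\sqrt n+\zeta S$. If $S\le1+1/(2\sqrt n)$, the right side is at most $z-\zeta/(2\sqrt n)$. By (F4),
$$P(\xi\in C_v)\ge\bar\Phi\Big(z-\frac{\zeta}{2\sqrt n}\Big)-e^{-d/(8n)}\ge\alpha+\frac{\phi(z)\zeta}{2\sqrt n}-\frac\alpha n.$$
Since $\phi(z)\ge z\alpha$ and $z\zeta\ge\kappa/\sqrt n\ge16/\sqrt n$, this exceeds $\alpha$. Thus $\mathcal R_v=\mathcal H\cup C_v$ belongs to $\mathcal C_2$.

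**Step 2: the cone changes the answer.** We have $X\in C_v$ exactly when $U\ge\beta-4/\beta+\zeta(S-1)$. Let $\tilde U=-X_1\sin\theta+\langle v,Y\rangle\cos\theta$, and let $Y_\perp$ be the part of $Y$ orthogonal to $v$. Consider the event
$$\beta-3/\beta\le U\le\beta,\qquad|\tilde U|\le2,\qquad\|Y_\perp\|^2\le d.\tag{12}$$
On this event,
$$\langle v,Y\rangle^2=(U\sin\theta+\tilde U\cos\theta)^2\le4(\kappa+4)+8\le6\kappa,$$
so $S-1\le3\kappa/d$. Moreover $\kappa\le\sqrt n\,z^2/4\le\sqrt n\log(1/\alpha)/2$, so $d\ge3\kappa^2$. It follows that $\zeta(S-1)\le1/\beta$, and (12) implies $X\in C_v$.

The three conditions in (12) are independent. From $\psi(x)\ge x$ we get $\bar\Phi(\beta-3/\beta)\ge p\,e^{3-9/(2\beta^2)}\ge17p$, so the first has probability at least $16p$. The second has probability above $0.95$. The third has probability at least $1/2$, since a chi-square median is below its mean. Therefore $\gamma(\mathcal R_v)>7p$.

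**Step 3: the cone is hard to find.** If $\Delta_v(y)\le0$, the sets $\mathcal R_v$ and $\mathcal H$ give the same answer at $(x_1,y)$. Let $v$ be uniform on the sphere. For each fixed $y$, (F4) gives
$$P(\Delta_v(y)>0)\le\exp\Big(-\frac{\zeta^2}{2\sin^2\theta}\Big)\le\exp\Big(-\frac{\kappa^2}{4(\kappa+4)}\Big)\le e^{1-\kappa/4}=\frac e{W(p)}.$$

Run the procedure on $\mathcal H$ and on $\mathcal R_v$ with the same internal randomness, and let $T$ be its number of evaluations on $\mathcal H$. The two runs coincide unless some point evaluated in the first run has $\Delta_v(y)>0$. The first run is independent of $v$, so this has probability at most $eE[T]/W(p)$.

On $\mathcal H$, the output is at most $2p$ with probability at least $3/4$. On $\mathcal R_v$, by Step 2, it is at most $2p$ with probability at most $1/4$. Hence $eE[T]/W(p)\ge1/2$, which proves the theorem. $\square$

The bound persists when the black box returns the value of a performance function $g$ with $\mathcal R=\{g\ge0\}$. Indeed, $\mathcal H$ and $\mathcal R_v$ are given by $x_1-\beta$ and $x_1-\beta+\max(0,\Delta_v(y))/\cos\theta$, and these functions agree wherever $\Delta_v(y)\le0$. So the obstruction also applies to cross-entropy, splitting and surrogate methods that use such values.

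Let $T^*(p)$ be the infimum, over procedures reliable on $\mathcal C_k$, of the largest expected cost on sets in $\mathcal C_k$ of probability $p$.

**Corollary 1** (The cost of the problem) For $k\ge2$, under the conditions of Theorem 3,
$$\log T^*(p)=\frac\beta4\Big(z-\frac\beta{\sqrt n}\Big)+O\Big(\log\frac{kn}{\alpha}\Big).$$
In particular, fix $k\ge2$, $\alpha$ and $\eta\in(0,z)$. Let $p=\bar\Phi(\eta\sqrt n)$ and $m\ge1+8n\log^2(n/\alpha)$. As $n\to\infty$,
$$\log T^*(p)=\frac{\eta(z-\eta)}4\sqrt n+O(\log n),\qquad\text{whereas}\qquad\log(1/p)\sim\frac{\eta^2n}{2}.$$

*Proof.* Algorithm 1 with $\varepsilon=1/4$ is reliable by Chebyshev's inequality. Combine Theorems 2 and 3. $\square$

Thus the two efficiency notions of Section 2 separate in the small-noise regime. Asymptotic efficiency is attainable in all dimensions. An efficiency certificate is impossible with just two modes, in a dimension nearly linear in $\log(1/p)$.

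## 4 EXTENSIONS

### 4.1 Labelled Failure Modes

Suppose that an evaluation at $x$ reports every index $i$ with $x\in C_i$. For $k=1$ this is no extra information, so the next result includes the case of a single convex set.

**Theorem 4** (Polynomial cost with labels) With labelled evaluations, for every $m$ and every $\mathcal R\in\mathcal C_k$, one can estimate $p$ without bias, with variance at most $\varepsilon^2p^2$, using $O(kn^5\alpha^{-5}\varepsilon^{-2})$ expected evaluations.

*Proof.* Fix $i$, and put $C=C_i$ and $A=C_i\setminus\bigcup_{i'<i}C_{i'}$. The labels let us run tours with $C$ in place of $\mathcal R$ and compute $Z_A$. Write $p_0=1$ and $p_j=\gamma_j(C)$. By (3), $p_j\ge\alpha p_{j-1}$. For $1\le s\le j$, (F1) with $a+b=1$ gives $p_s\ge\min(p_1,p_j)\ge\alpha p_j$.

We learn estimates $\hat p_1,\dots,\hat p_{n-1}\in[\alpha^n,1]$ in order, starting from $\hat p_0=1$. Tours of height $l$ use the weights
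$$c_j=\max\{1/\hat p_s:\ 0\le s\le\min(j,l-1)\}.$$
Call $\hat p_s$ accurate if it lies in $[p_s/2,2p_s]$. If all estimates with $s<l$ are accurate, the inequalities above give $\alpha/2\le c_jp_j\le2/\alpha$ for $1\le j\le l$. With $V_1=36(n+1)^2\alpha^{-3}$, Theorem 1 then yields
$$E[\tau]\le7n/\alpha,\qquad E[Z_B^2]\le V_1\gamma_l(B)\,p_l\quad\text{for Borel }B\subset C.\tag{13}$$

Let $\hat p_l$ be the median of $O(n\log(1/\alpha))$ independent averages of $\lceil16V_1\rceil$ copies of $Z_C$, projected onto $[\alpha^n,1]$. When the earlier estimates are accurate, Chebyshev's and Hoeffding's inequalities show that $\hat p_l$ is inaccurate with probability at most $\alpha^n/n$. So all estimates are accurate except on an event of probability at most $\alpha^n$.

On that event we still have $\alpha^n\le c_jp_j\le\alpha^{-n}$, so (13) holds with an extra factor $\alpha^{-n}$. Unconditionally, then, (13) holds with an extra factor 2.

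Now average $\lceil2V_1/\varepsilon^2\rceil$ new copies of $Z_A$ at height $n$. Given the weights, this average has mean $\gamma(A)$, so its variance is at most $\varepsilon^2\gamma(A)p$. Do this independently for each $i$ and add the results. The sets $A$ partition $\mathcal R$, so the sum has mean $p$ and variance at most $\varepsilon^2p^2$. Each mode uses $O(V_1(n^2\log(1/\alpha)+\varepsilon^{-2}))$ tours of expected length $O(n/\alpha)$, which gives the stated cost. $\square$

### 4.2 Modes That Are Not Visible

Only the modes that carry most of the probability need to be visible.

**Corollary 2** (Stability) Let $\mathcal R$ be a union of at most $k$ closed convex sets, with $p>0$. Let $\mathcal R_0$ be the union of the visible ones, and suppose $\gamma(\mathcal R\setminus\mathcal R_0)\le\delta p$ with $\delta\le1/2$. Then Algorithm 1 is unbiased, satisfies the cost bound of Theorem 2, and has $E|\hat p-p|\le(\varepsilon+2\delta)p$.

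*Proof.* In Lemma 2(c), visibility was used only to obtain $\beta\le\sqrt n\,z$. One visible mode suffices for this, and for $p\ge\alpha^n$. So the mean and the cost bound in (11) are unchanged. The second-moment bound holds for $Z_{\mathcal R_0}$, with $\gamma(\mathcal R_0)\ge p/2$ in place of $p$.

Since $Z_{\mathcal R}\ge Z_{\mathcal R_0}$, each round $r\ge r^*+1$ stops with probability at least $3/4$. The cost bound and unbiasedness follow as before, as does $E[\max(p,\hat q)]\le(K+1)p$. Hence the Stage 2 average of $Z_{\mathcal R_0}$ has variance at most $\varepsilon^2p^2$. The rest of $\hat p$ is nonnegative with mean at most $\delta p$, so its mean absolute deviation is at most $2\delta p$. $\square$

## 5 CONCLUSION

We have studied Gaussian rare events formed by convex failure modes that are visible under an inflated variance but cannot be told apart by the black box. An unbiased two-stage estimator handles all such events at a dimension-free cost of $W$ times a polynomial in $k$, $n$ and $1/\alpha$. Under the conditions of Theorem 3 the factor $W$ is unavoidable, and labelling the modes removes it.

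The polynomial factors have not been optimized. They dominate $W$ at moderate rarity, so the sample sizes in Algorithm 1 should be read as worst-case guarantees. Our bounds also leave the exact exponent open when $k$ or $1/\alpha$ is a fixed power of $1/p$, and they do not cover non-Gaussian inputs.
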